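\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\M}{\mathcal M}
\newcommand{\V}{\mathbb V}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{A Short Proof of the Limit Theorem for Graph-Guided Fused Regression on Spatiotemporal Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin, Zeng and Zhang determined the limiting distribution of graph-guided fused lasso estimators for single- and multi-task matrix regression. Their proof passes from convergence of random convex objectives to convergence of minimizers through a theorem of Geyer. We give a short proof that needs no theorem of this kind. Adding two optimality inequalities shows that the rescaled estimation error is close to a fixed Lipschitz function of the score, and Slutsky's lemma finishes the argument. Because a convex penalty lies above its directional derivative, the approximation error has to be controlled at only one point. The proof covers all $\ell_p$ fusion norms at once, and for the $\ell_1$ and $\ell_2$ norms it also gives an explicit remainder bound.
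\end{abstract}

\section{Introduction}
\label{sec:intro}
This paper concerns the multi-task regression model
\begin{equation}\label{eq:model}
y_k^{(r)}=\langle X_k,\Theta^{(r)}\rangle+\varepsilon_k^{(r)},\qquad k\in[n],\ r\in[m],
\end{equation}
in which the predictors $X_k$ and the unknown coefficients $\Theta^{(r)}$ are $t\times s$ matrices, indexed by time lag and location. Lin, Zeng and Zhang \cite{LZZ} estimate $\Theta$ by least squares with sparsity, temporal, spatial and cross-task penalties. Their main statistical result \cite[Theorem~1]{LZZ} identifies the limit law of $\sqrt n(\widehat\Theta_n-\Theta)$ when the tuning parameters grow at most like $\sqrt n$.

One line of work on such limits starts with Knight and Fu \cite{KF}, who treated the lasso. It shows that the rescaled objective converges in distribution at fixed arguments, and then invokes Geyer's theorem on minimizers of random convex functions \cite{Geyer}. This is the route of \cite{LZZ}. It is also the route of Hejn\'y, Wallin, Bogdan and Kos \cite[Theorem~2.1]{HWBK}, who allow a general convex penalty, express the limit through its directional derivative, and note that the argmax theorem of \cite{VW} can be used in the last step; see also Kato \cite{Kato}. These proofs are brief because the cited theorems do two jobs. They strengthen pointwise convergence of the objectives to a functional mode of convergence, and they transfer that convergence to the minimizers.

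A second line, which is the closest to ours, compares the estimator with the minimizer of a simpler objective built from the same data. Hjort and Pollard \cite{HP} do so with two convexity lemmas, which require and supply uniform control of the difference of the objectives on a ball. Bellec and Kuchibhotla \cite{BK} replace the Gram matrix by its expectation, in high dimensions, and leave the penalty unchanged. Quaini and Trojani \cite{QT} describe penalized estimators and their limits through proximal maps.

We borrow the idea of comparing two minimizers and observe that, here, it requires no uniform control. The comparison involves the error made in replacing the penalty by its directional derivative, evaluated at the two minimizers. At the estimator this error has a favorable sign and can be dropped. At the other minimizer, whose limit law is already known, it vanishes by monotonicity. The ingredients are classical: adding two optimality inequalities is the usual proof that proximal maps are nonexpansive \cite{Moreau}, and monotone limits are known to behave well under minimization \cite{Attouch}. Their combination gives the following.
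\begin{itemize}
\item We prove \cite[Theorem~1]{LZZ} in full without an argmin theorem, uniform or epigraphical convergence, an almost sure representation, or a preliminary tightness bound for the estimator. The only limit theorems used beyond dominated convergence are the central limit theorem, the continuous mapping theorem and Slutsky's lemma.
\item The argument treats all $p,q\in[1,\infty]$ together, whereas the limit in \cite{LZZ} is specified for $p,q\in\{1,2\}$. In the latter case the same inequality gives a finite-sample remainder bound.
\end{itemize}

Section~\ref{sec:model} recalls the estimators, Section~\ref{sec:consistency} contains the theorem and its proof, and Section~\ref{sec:conclusion} concludes. The algorithmic results of \cite{LZZ} are independent of this theorem and are not discussed.

\smallskip
\noindent\textbf{Notations.}
We write $[n]=\{1,\dots,n\}$ and $\V=\mathbb R^{t\times s\times m}$. A tensor $\Upsilon\in\V$ has slices $\Upsilon^{(r)}\in\mathbb R^{t\times s}$ and fibers $\Upsilon_{[ij]}=(\Upsilon^{(r)}_{ij})_{r\in[m]}$. An unmarked norm is the Euclidean (Frobenius) norm, or the induced norm for operators. Operators on $\mathbb R^{t\times s}$ act on $\V$ slice by slice, but their traces are taken on $\mathbb R^{t\times s}$. The matrices $E_{ij}$ form the standard basis of $\mathbb R^{t\times s}$, $\mathbb I$ denotes an indicator, and $\Rightarrow$ denotes convergence in distribution.

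\section{Model Formulation}
\label{sec:model}
Let $\mathcal X(\theta)=(\langle X_k,\theta\rangle)_{k\in[n]}$. For $\theta\in\mathbb R^{t\times s}$, the temporal and spatial differences are $\Delta_t^i\theta=\theta_{i\cdot}-\theta_{(i+1)\cdot}$ and $\Delta_g^{jj'}\theta=\theta_{\cdot j}-\theta_{\cdot j'}$. Fix $p,q\in[1,\infty]$ and a graph on $[s]$ with edge set $\mathcal E$ and weights $w_{jj'}\ge0$. The four penalties of \cite{LZZ} are
\begin{align*}
R_t(\Upsilon)&=\sum_{r=1}^m\sum_{i=1}^{t-1}\|\Delta_t^i\Upsilon^{(r)}\|_p, &
R_g(\Upsilon)&=\sum_{r=1}^m\sum_{(j,j')\in\mathcal E}w_{jj'}\|\Delta_g^{jj'}\Upsilon^{(r)}\|_q,\\
R_1(\Upsilon)&=\sum_{i=1}^t\sum_{j=1}^s\|\Upsilon_{[ij]}\|_1, &
R_2(\Upsilon)&=\sum_{i=1}^t\sum_{j=1}^s\|\Upsilon_{[ij]}\|_2 .
\end{align*}
They are seminorms on $\V$, so they are convex and share a Lipschitz constant $L$. Below, the index $a$ ranges over the labels $\{1,2,t,g\}$. Given $\lambda_{a,n}\ge0$, the multi-task graph-guided fused lasso (MultiGGFL) estimator is
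\begin{equation}\label{eq:estimator}
\widehat\Theta_n=\argmin_{\Upsilon\in\V}\ \frac12\sum_{r=1}^m\|y^{(r)}-\mathcal X(\Upsilon^{(r)})\|^2+\sum_a\lambda_{a,n}R_a(\Upsilon).
\end{equation}
The single-task estimator (GGFL) is the case $m=1$, $\lambda_{2,n}=0$.

\section{Consistency Analysis}
\label{sec:consistency}
We work under the two assumptions of \cite{LZZ}. The dimensions are fixed, and $X_1,X_2,\dots$ is a deterministic sequence; Remark~\ref{rem:random} addresses random designs.

\begin{assumption}\label{assu:noise}
The vectors $\varepsilon_k=(\varepsilon_k^{(r)})_{r\in[m]}$ are i.i.d., with mean zero and covariance $\Sigma_\varepsilon$.
\end{assumption}

\begin{assumption}\label{assu:design}
The operators $\M_n=\mathcal X^*\mathcal X/n$ converge to a positive definite operator $\M$.
\end{assumption}

The score $\Xi_n\in\V$ has slices $\Xi_n^{(r)}=n^{-1/2}\sum_{k\le n}\varepsilon_k^{(r)}X_k$. Its slicewise convergence is stated without proof in \cite{LZZ}. Since $R_2$ couples the tasks, joint convergence is needed, and we include the routine verification.

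\begin{lemma}\label{lem:clt}
Under Assumptions~\ref{assu:noise} and~\ref{assu:design}, $\Xi_n\Rightarrow\Xi$, where $\Xi$ is the centered Gaussian tensor with
\begin{equation}\label{eq:cov}
\operatorname{Cov}\big(\Xi^{(r)}_{ij},\Xi^{(r')}_{i'j'}\big)=(\Sigma_\varepsilon)_{rr'}\langle E_{ij},\M E_{i'j'}\rangle .
\end{equation}
\end{lemma}

\begin{proof}
By the Lindeberg--Feller theorem \cite[Proposition~2.27]{vdV}, sums $\sum_{k\le n}\xi_{nk}$ of independent centered vectors converge in distribution to $N(0,\Sigma)$ if their covariances tend to $\Sigma$ and $\sum_k\E\big[\|\xi_{nk}\|^2\mathbb I_{\{\|\xi_{nk}\|>\eta\}}\big]\to0$ for every $\eta>0$. The covariance of $\Xi_n$ is \eqref{eq:cov} with $\M_n$ in place of $\M$, and its $k$-th summand has norm $\|X_k\|\|\varepsilon_k\|/\sqrt n$. Since $\tr\M_n=n^{-1}\sum_{k\le n}\|X_k\|^2$ converges, we have $\|X_n\|^2/n\to0$, and hence $b_n:=\max_{k\le n}\|X_k\|/\sqrt n\to0$. The Lindeberg sum is at most $(\tr\M_n)\,\E\big[\|\varepsilon_1\|^2\mathbb I_{\{b_n\|\varepsilon_1\|>\eta\}}\big]$, which tends to zero by dominated convergence.
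\end{proof}

The limit involves the directional derivative
\[
\phi_{\alpha,v}(h)=\lim_{\tau\downarrow0}\frac{\|v+\tau h\|_\alpha-\|v\|_\alpha}{\tau},\qquad \alpha\in[1,\infty].
\]
It exists because the quotient is bounded and, by convexity, nondecreasing in $\tau$. For $\alpha=1,2$, direct differentiation gives the functions used in \cite{LZZ}:
\[
\phi_{1,v}(h)=\sum_{k:v_k\ne0}\operatorname{sgn}(v_k)h_k+\sum_{k:v_k=0}|h_k|,\qquad
\phi_{2,v}(h)=\begin{cases}v^\top h/\|v\|_2,&v\ne0,\\ \|h\|_2,&v=0.\end{cases}
\]

\begin{theorem}[Theorem~1 of \cite{LZZ}]\label{thm:main}
Let Assumptions~\ref{assu:noise} and~\ref{assu:design} hold, and let $\lambda_{a,n}/\sqrt n\to\lambda_{a,0}\in[0,\infty)$ for each $a$. Then
\[
\sqrt n(\widehat\Theta_n-\Theta)\ \Rightarrow\ \argmin_{\zeta\in\V}F_\infty(\zeta),\qquad
F_\infty(\zeta)=\tfrac12\langle\zeta,\M\zeta\rangle-\langle\Xi,\zeta\rangle+J(\zeta),
\]
where $\Xi$ is as in Lemma~\ref{lem:clt} and
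\begin{align*}
J(\zeta)={}&\lambda_{t,0}\sum_{r=1}^m\sum_{i=1}^{t-1}\phi_{p,\Delta_t^i\Theta^{(r)}}(\Delta_t^i\zeta^{(r)})
+\lambda_{g,0}\sum_{r=1}^m\sum_{(j,j')\in\mathcal E}w_{jj'}\,\phi_{q,\Delta_g^{jj'}\Theta^{(r)}}(\Delta_g^{jj'}\zeta^{(r)})\\
&+\lambda_{1,0}\sum_{i=1}^t\sum_{j=1}^s\phi_{1,\Theta_{[ij]}}(\zeta_{[ij]})
+\lambda_{2,0}\sum_{i=1}^t\sum_{j=1}^s\phi_{2,\Theta_{[ij]}}(\zeta_{[ij]}).
\end{align*}
If every $\lambda_{a,n}$ is $o(\sqrt n)$, the limit is the Gaussian tensor with slices $\M^{-1}\Xi^{(r)}$.
\end{theorem}

\begin{proof}
Fix $\mu>0$ smaller than the least eigenvalue of $\M$, and take $n$ so large that $\M_n\succeq\mu I$.

\smallskip
\noindent\emph{Step 1: comparing two minimizers.}
Let $A_1,A_2\succeq\mu I$ be self-adjoint, and let $f_1,f_2$ be convex and Lipschitz on $\V$. The function $\frac12\langle\zeta,A_l\zeta\rangle+f_l(\zeta)$ is continuous, coercive and strictly convex, so it has a unique minimizer $u_l$. Comparing $u_1$ with $u_1+\tau(u_2-u_1)$, using convexity of $f_1$ and letting $\tau\downarrow0$, we get
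\[
\langle A_1u_1,u_1-u_2\rangle\le f_1(u_2)-f_1(u_1).
\]
Add the same inequality with the indices exchanged. Since $A_1u_1-A_2u_2=A_1(u_1-u_2)+(A_1-A_2)u_2$, this yields
\begin{equation}\label{eq:compare}
\mu\|u_1-u_2\|^2\le\|A_1-A_2\|\,\|u_2\|\,\|u_1-u_2\|+(f_1-f_2)(u_2)-(f_1-f_2)(u_1).
\end{equation}

\smallskip
\noindent\emph{Step 2: the limiting problem.}
Put $R=\sum_a\lambda_{a,0}R_a$ and $J_n(\zeta)=\sqrt n\,[R(\Theta+\zeta/\sqrt n)-R(\Theta)]$. These difference quotients of the convex function $R$ decrease with $n$, and their limit is $J$ by the definition of $\phi$. They are convex and have the Lipschitz constant of $R$, so the same holds for $J$. In particular,
\begin{equation}\label{eq:monotone}
\rho_n:=J_n-J\quad\text{is continuous and nonnegative, and}\quad\rho_n\downarrow0\ \text{ pointwise}.
\end{equation}
For $x\in\V$, let
\[
T(x)=\argmin_{\zeta\in\V}\ \tfrac12\langle\zeta,\M\zeta\rangle-\langle x,\zeta\rangle+J(\zeta).
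\]
With $A_1=A_2=\M$ and $f_l=J-\langle x_l,\cdot\rangle$, inequality \eqref{eq:compare} gives $\|T(x_1)-T(x_2)\|\le\|x_1-x_2\|/\mu$. By Lemma~\ref{lem:clt} and the continuous mapping theorem,
\begin{equation}\label{eq:cmt}
\widetilde\zeta_n:=T(\Xi_n)\ \Rightarrow\ T(\Xi)=\argmin F_\infty .
\end{equation}

\smallskip
\noindent\emph{Step 3: the estimator.}
Substituting $\Upsilon=\Theta+\zeta/\sqrt n$ in \eqref{eq:estimator} shows that $\widehat\zeta_n:=\sqrt n(\widehat\Theta_n-\Theta)$ minimizes
\[
\tfrac12\langle\zeta,\M_n\zeta\rangle-\langle\Xi_n,\zeta\rangle+P_n(\zeta),\qquad
P_n(\zeta)=\sum_a\lambda_{a,n}\big[R_a(\Theta+\zeta/\sqrt n)-R_a(\Theta)\big].
\]
As in Step 2, it is a Lipschitz function of $\Xi_n$, and hence measurable. We have $P_n-J=(P_n-J_n)+\rho_n$, where $P_n-J_n$ is Lipschitz with constant $\delta_n:=L\sum_a|\lambda_{a,n}/\sqrt n-\lambda_{a,0}|\to0$. Apply \eqref{eq:compare} to $u_1=\widehat\zeta_n$ and $u_2=\widetilde\zeta_n$. The score terms cancel, and $d_n:=\|\widehat\zeta_n-\widetilde\zeta_n\|$ satisfies
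\begin{equation}\label{eq:key}
\mu d_n^2\le\big(\|\M_n-\M\|\,\|\widetilde\zeta_n\|+\delta_n\big)\,d_n+\rho_n(\widetilde\zeta_n)-\rho_n(\widehat\zeta_n).
\end{equation}
Since $\rho_n\ge0$, the last term can be dropped. Solving the quadratic inequality gives
\begin{equation}\label{eq:bound}
d_n\le\frac{\|\M_n-\M\|\,\|\widetilde\zeta_n\|+\delta_n}{\mu}+\sqrt{\frac{\rho_n(\widetilde\zeta_n)}{\mu}} .
\end{equation}

\smallskip
\noindent\emph{Step 4: passing to the limit.}
The first term in \eqref{eq:bound} tends to zero in probability by \eqref{eq:cmt}. For the second, \eqref{eq:monotone} and \eqref{eq:cmt} give, for every fixed $N$,
\[
\limsup_{n\to\infty}\E\min\{1,\rho_n(\widetilde\zeta_n)\}\le\lim_{n\to\infty}\E\min\{1,\rho_N(\widetilde\zeta_n)\}=\E\min\{1,\rho_N(T(\Xi))\},
\]
and the right side tends to zero as $N\to\infty$ by dominated convergence. Thus $d_n\to0$ in probability, and Slutsky's lemma with \eqref{eq:cmt} gives $\widehat\zeta_n\Rightarrow T(\Xi)$. If all $\lambda_{a,0}$ vanish, then $J=0$ and $T(\Xi)=\M^{-1}\Xi$.
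\end{proof}

\begin{remark}\label{rem:random}
Inequality \eqref{eq:bound} holds for every data set with $\M_n\succeq\mu I$, and $T$ and $\rho_n$ depend only on $\Theta$, $\M$ and the limiting penalty $R$. The proof therefore applies to random designs and data-dependent tuning parameters, provided that $\Xi_n\Rightarrow\Xi$ and that $\M_n\to\M$ and $\lambda_{a,n}/\sqrt n\to\lambda_{a,0}$ in probability, with $\M$ and $\lambda_{a,0}$ deterministic.
\end{remark}

Keeping the last term of \eqref{eq:key} gives a rate. This refinement is not needed for Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, let $p,q\in\{1,2\}$. There is a constant $C$, independent of $n$ and of the noise, such that whenever $\M_n\succeq\mu I$,
\[
\big\|\sqrt n(\widehat\Theta_n-\Theta)-T(\Xi_n)\big\|\le C\big(\|\M_n-\M\|+\delta_n+n^{-1/2}\big)\big(1+\|\Xi_n\|\big).
\]
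\end{corollary}

\begin{proof}
Splitting each $\ell_1$ norm into absolute values, we can write $R$ as a finite sum of terms $\|D\Upsilon\|$ with $D$ linear. A term with $D\Theta=0$ contributes nothing to $\rho_n$. Otherwise put $c=\sqrt n\,D\Theta$; the contribution is
\[
\psi(\zeta)=\|c+D\zeta\|-\|c\|-\langle c/\|c\|,D\zeta\rangle .
\]
Given $u,v\in\V$, choose a unit vector $e$ with $c+Dv=\|c+Dv\|\,e$. Then $\big\|\|c\|e-c\big\|\le2\|Dv\|$ by the triangle inequality, and $\|c+Du\|\ge\langle e,c+Du\rangle$. Hence
\[
\psi(v)-\psi(u)\le\langle e-c/\|c\|,D(v-u)\rangle\le\frac{2\|D\|^2}{\sqrt n\,\|D\Theta\|}\,\|v\|\,\|v-u\| .
\]
Summing over the terms gives $\rho_n(\widetilde\zeta_n)-\rho_n(\widehat\zeta_n)\le C'n^{-1/2}\|\widetilde\zeta_n\|\,d_n$ for a constant $C'$. Insert this in \eqref{eq:key}, cancel $d_n$ if it is nonzero, and use $\|\widetilde\zeta_n\|\le\|T(0)\|+\|\Xi_n\|/\mu$.
\end{proof}

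\section{Conclusion}
\label{sec:conclusion}
The limit law of the GGFL and MultiGGFL estimators follows from one elementary inequality, used twice. It first shows that the limiting solution map is Lipschitz, and then that the rescaled error is close to this map applied to the score. The proof of Theorem~\ref{thm:main} uses only that the penalties are convex and Lipschitz, so it applies unchanged to other seminorms, such as the nuclear norm, with $J$ the corresponding directional derivative. It does rely on the quadratic loss, and for losses without curvature in finite samples the general theorems of \cite{Geyer,HP} remain the natural tools.

\end{document}
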